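# Removing the Horizon from Robust Entropy-regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust entropy-regularized Markov decision processes (ER-MDP) with rectangular uncertainty are tractable because their Bellman operator is a $\gamma$-contraction. The resulting bounds are proportional to the horizon $H=1/(1-\gamma)$. We prove a stronger property. With regularization weight $\eta$, one step of robust soft policy iteration reduces an error $E$ to at most $\gamma E-\eta(1-e^{-\gamma E/\eta})$. This bound is global, does not depend on the state space or the uncertainty sets, and is tight as $\gamma\to1$. Let $\kappa$ be the span of the optimal value function divided by $\eta$. We reach accuracy $\epsilon$ in $O((1+\kappa)\ln 2H+\ln\ln(4\eta/\epsilon))$ policy iteration steps. A second algorithm needs $O(n(\kappa+\ln(nH\eta/\epsilon)))$ Bellman updates on $n$ states. For sets defined by several Kullback-Leibler (KL) bounds, we also lower the exponent in the cost of an update from $7/2$ to $1$.

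## 1 Introduction

This paper concerns the cost of planning in an ER-MDP whose transition probabilities are chosen by an adversary. Our aim is to obtain algorithms that remain efficient when the discount factor is close to one.

Robust MDPs protect a decision maker against errors in the estimated dynamics [2, 3, 4]. Entropy regularization produces the randomized policies used in soft and inverse reinforcement learning (RL). Mai and Jaillet [1] combined the two models. They proved contraction and perfect duality under $(s,a)$- and $(s)$-rectangularity, and deduced complexity bounds for value iteration. Their bounds match those of the unregularized model. We show that the entropy term makes substantially better bounds possible.

Our main contribution is an error bound for policy iteration that strictly improves on the contraction bound (Theorem 3.1). It gives quadratic convergence with a constant independent of the horizon, together with progress of order $\eta$ per step far from the optimum. The table lists the complexity results. Here $N$ bounds the number of successors of a state, and the number of KL bounds is fixed.

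| | From the analysis of [1] | This paper |
|---|---|---|
| Policy iteration steps | $O(H\ln(H/\epsilon))$ | $O(\min\{(1+\kappa)\ln 2H,\ H\ln(2+\kappa)\}+\ln\ln\frac{4\eta}{\epsilon})$ |
| Bellman updates | $O(H\ln(H/\epsilon))$ | $O(n(\kappa+\ln\frac{nH\eta}{\epsilon}))$ |
| One update, $(s,a)$-rectangular, several bounds | $\tilde O(n\lvert\mathcal A\rvert N^{7/2})$ | $\tilde O(n\lvert\mathcal A\rvert N)$ |
| One update, $(s)$-rectangular | $\tilde O(n(\lvert\mathcal A\rvert N)^{7/2})$ | $\tilde O(n\lvert\mathcal A\rvert N)$ |

In communicating models, $\kappa$ is bounded independently of $\gamma$ (Section B.1).

**Related work:** Policy iteration against an adversary goes back to Hoffman and Karp [5]. The recent strongly polynomial bounds for robust policy iteration [6, 7] fix the discount factor, and [8] proves convergence of a regularized version. For non-robust ER-MDPs, soft policy iteration is known to converge quadratically near the optimum [9, 10]. The explicit rates we know have a constant of order $H/\eta$ or larger, so they take effect only at errors of order $\eta/H$. Theorem 3.1 removes this factor $H$, holds globally, and allows nonsmooth uncertainty.

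Logarithmic dependence on $H$ is available from algorithms for general $\ell_\infty$-contractions. Chen, Li and Yannakakis [11] need $O(n^2\ln(1/\epsilon))$ queries, but their algorithm is not polynomial-time. OpenAI [12] gave a polynomial-time algorithm, which Suilen and Pérez [13] applied to polyhedral robust MDPs. Fearnley's explicit version makes $\tilde O(n^{60})$ queries [14, Theorem 3.9, as quoted in 15]. Other explicit analyses of that method exist (see [16]), and we have not compared exponents with them. Our update count is linear in $n$, with polynomial overhead. It is also linear in $\kappa$, so it does not supersede [12] as $\eta\to0$.

Exponentiating a soft value function is a classical device [17]. Grand-Clément and Petrik [18] used it to formulate regularized robust MDPs as convex programs with large coefficients, and [19] develops a centered formulation with first-order methods. Theorem 3.3 rests on the convexity found in [18]. We add a scale-invariant cut, which makes the cost depend on the span of the values instead of their size. The span as a complexity measure, and its comparison across discount factors, come from average-reward RL [20, 21].

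Ho, Petrik and Wiesemann [22] give near-linear updates for one divergence constraint without regularization. Our extension uses standard Lagrangian decomposition. Low-treewidth interior-point methods [23] exploit the same structure.

Section 2 fixes the model and Section 3 states the main results. Section 4 gives applications, Section 5 treats KL uncertainty, and Section 6 concludes. Proofs are in the supplementary material. Vector inequalities are entrywise, $\|\cdot\|$ is the maximum norm, and $\mathrm{sp}(V)=\max V-\min V$. We count real arithmetic operations, including $\exp$ and $\ln$.

## 2 Problem description

Let $\mathcal S$ be a set of $n\ge2$ states and $\mathcal A$ a finite action set. Fix rewards $r(a|s)$, a discount $\gamma\in(0,1)$ and a weight $\eta>0$. The agent maximizes the worst-case expectation of
$$\sum_{t\ge0}\gamma^t\big(r(a_t|s_t)-\eta\ln\pi^t(a_t|s_t)\big),$$
where at each step the adversary picks a kernel from a compact convex set $\mathcal Q$. This set is either $(s,a)$-rectangular, $\mathcal Q=\prod_{s,a}\mathcal Q_{sa}$, or $(s)$-rectangular, $\mathcal Q=\prod_s\mathcal Q_s$. In the first case convexity is no restriction, because passing to convex hulls changes no value.

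At a state $s$, write
$$z_a(V,q)=r(a|s)+\gamma\,q_{sa}\cdot V,\qquad \psi_s(\pi,q,V)=\sum_a\pi_a\big(z_a(V,q)-\eta\ln\pi_a\big).$$
Let $\mathrm{soft}(z)$ be the distribution proportional to $e^{z_a/\eta}$. Define
$$\mathcal T^\pi[V](s)=\min_{q}\psi_s(\pi_s,q,V),\qquad \mathcal T_q[V](s)=\max_\pi\psi_s(\pi,q,V)=\eta\ln\sum_ae^{z_a(V,q)/\eta}.$$
The maximum is attained at $\mathrm{soft}(z(V,q))$. By [1, Theorems 3.1 and 3.2],
$$\mathcal T:=\max_\pi\mathcal T^\pi=\min_q\mathcal T_q, \tag{1}$$
and the fixed point $V^*$ of $\mathcal T$ is the robust optimal value. The fixed point $V^\pi$ of $\mathcal T^\pi$ is the robust value of $\pi$. We set
$$\kappa=\mathrm{sp}(V^*)/\eta .$$
A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$. We assume $\epsilon\le\eta$ throughout; otherwise replace $\epsilon$ by $\eta$.

Each operator $\mathcal F$ above is monotone and satisfies $\mathcal F[V+c]=\mathcal F[V]+\gamma c$ for scalars $c$. Iterating gives the comparison principle
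$$\mathcal F[V]\ge V+c\ \Longrightarrow\ \mathrm{fix}(\mathcal F)\ge V+Hc, \tag{2}$$
and likewise with both inequalities reversed. We call $V$ a *subsolution* if $V\le\mathcal T[V]$. Every $V^\pi$ is a subsolution, and every subsolution lies below $V^*$.

## 3 Theoretical Properties and Algorithms

### 3.1 Theoretical Properties

Given a subsolution $V$, a policy iteration step returns the fixed point $V^+$ of the following operator $\mathcal L_V$.

- **$(s,a)$-rectangularity.** Put $h_a(V)=\min_qz_a(V,q)$ and $\pi_s=\mathrm{soft}(h(V))$, and let $\mathcal L_V=\mathcal T^\pi$. Then $V^+=V^\pi$, which is the usual robust soft policy iteration step.
- **$(s)$-rectangularity.** Following the min-max order in (1), the agent responds to the adversary:
$$\mathcal L_V[W](s)=\min_q\psi_s\big(\mathrm{soft}(z(V,q)),q,W\big).$$

In both cases $V^+$ is the value of an MDP in which only the adversary makes decisions.

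**Theorem 3.1 (One step).** *Let $\varphi(x)=x-1+e^{-x}$. Under either rectangularity assumption, let $V$ be a subsolution and $E=\|V^*-V\|$. Then $V^+$ is a subsolution, $V^+\ge V$, and*
$$\|V^*-V^+\|\ \le\ \eta\,\varphi(\gamma E/\eta)\ \le\ \min\Big\{\gamma E,\ \frac{\gamma^2E^2}{2\eta}\Big\}. \tag{3}$$
*For every $E,\eta>0$, there are non-robust two-state instances in which the first inequality is arbitrarily close to equality.*

The proof is in Section A.1. The usual argument bounds the one-period loss of the new policy and then multiplies by $H$. We avoid that factor by finding an exponential function $f$ of the error such that $V+f(V^*-V)$ is a subsolution of $\mathcal L_V$.

### 3.2 Approximate Algorithms and Complexity Analysis

A *$\delta$-step* returns any subsolution $V'\ge V^+-\delta$. Since the initial error may be proportional to $H$, we lengthen the horizon gradually.

> **Algorithm 1.** Let $J=\lceil\log_2H\rceil$ and $\gamma_j=\min\{1-2^{-j},\gamma\}$. Start from $V(s)=\eta\ln\sum_ae^{r(a|s)/\eta}$. For $j=1,\dots,J$:
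>
> 1. Add the constant $\frac{\gamma_j-\gamma_{j-1}}{1-\gamma_j}\min V$ to $V$.
> 2. Perform $(\epsilon/20)$-steps at discount $\gamma_j$ until a step changes $V$ by at most $\alpha_j/4$ in norm. Here $\alpha_j=\eta$ for $j<J$, and $\alpha_J=\epsilon$.

**Theorem 3.2 (Policy iteration).** *Algorithm 1 returns a subsolution within $\epsilon$ of $V^*$ after at most*
$$(12\kappa+13)\lceil\log_2H\rceil+\lceil\log_2\log_4(4\eta/\epsilon)\rceil$$
*steps. The first term may be replaced by $O(H\ln(2+\kappa))$. Under $(s,a)$-rectangularity, the last policy is $\epsilon$-optimal.*

The algorithm does not need to know $\kappa$. The theorem counts adversary MDPs, and under $(s)$-rectangularity the minimization in $\mathcal L_V$ need not be convex. The next result uses only the convex Bellman updates of [1]. A *$\xi$-update* at $V$ returns a kernel $\bar q\in\mathcal Q$ with $\mathcal T_{\bar q}[V]\le\mathcal T[V]+\xi$.

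**Theorem 3.3 (Bellman updates).** *Under either rectangularity assumption, suppose we are given $V^0$ and $\kappa_0\ge\mathrm{sp}(V^*-V^0)/\eta$. A vector within $\epsilon$ of $V^*$ can be computed with*
$$O\big(n(\kappa_0+\ln(nH\eta/\epsilon))\big)$$
*$\xi$-updates, where $\xi=\epsilon/(4nH)$. The same order of updates, at a polynomially smaller $\xi$, gives an $\epsilon$-optimal policy. Besides one pass over $\bar q$, the work per update is $O(n^3)$ deterministically, or amortized $O(n^2)$ with a randomized method that succeeds with high probability.*

For $V^0=0$ one may take $\kappa_0=\kappa$, and doubling removes the need to know it (Section A.3). One may also compute $V^0$ to accuracy $\eta$ by value iteration or by [12], at a cost independent of $\epsilon$. Then $O(n\ln(nH\eta/\epsilon))$ further updates suffice on every instance.

Taking the better of value iteration and Theorem 3.3, and applying Proposition 5.1 below, gives the total cost.

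**Corollary 3.4.** *For the KL sets of Section 5 with a fixed number of bounds, under either rectangularity assumption, an $\epsilon$-optimal policy can be computed with high probability in*
$$\tilde O\big(\min\{HZ,\ (1+\kappa)\,n\,(Z+n^2)\}\big)$$
*operations, where $Z=n|\mathcal A|N$.*

Here $\tilde O$ hides powers of the logarithms of the dimensions, $H$, $\eta^{\pm1}$, the sizes of rewards and values, and the inverses of the accuracy and the Slater margin.

## 4 Applications

**Inverse RL.** Under $(s,a)$-rectangularity, a subsolution with error $E$ satisfies $0\le h_a(V^*)-h_a(V)\le\gamma E$. Its policy therefore has all log-probabilities within $\gamma E/\eta$ of the optimal ones. If the learner changes the rewards by at most $d$, then $V-Hd$ is a subsolution of the new model with error at most $E+2Hd$. For $E\le\eta$ and $d\le\eta/H$, Theorem 3.1 restores accuracy $\epsilon$ in $O(\ln\ln(4\eta/\epsilon))$ steps.

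**RL with KL penalties.** Penalizing the divergence from a positive reference policy $\bar\pi$ amounts to adding $\eta\ln\bar\pi(a|s)$ to the rewards. All results apply to this model.

**Non-robust ER-MDP.** If $\mathcal Q$ is a single kernel, a step solves one linear system. Theorem 3.2 then bounds the number of linear systems needed for an ordinary ER-MDP.

## 5 Uncertainty Models

**Several KL bounds.** A *block* is one row $q_{sa}$ under $(s,a)$-rectangularity, and all the rows at $s$ under $(s)$-rectangularity. Each row lies in a simplex with at most $N$ coordinates. Each block has $K$ constraints
$$g_k(q)=\sum_a\omega_{ka}\,d_{ka}(q_a)\le b_k,\qquad \omega_{ka}\in[0,1],$$
where $d_{ka}(q_a)$ is either $\mathrm{KL}(q_a\|p_{ka})$ or $\mathrm{KL}(p_{ka}\|q_a)$. This covers the relative entropy and likelihood models of [1], as well as their mixtures.

We use a quantitative form of the Slater condition assumed there. We are given a point $q^\circ$ and a margin $\sigma\in(0,1)$ with $g_k(q^\circ)\le b_k-\sigma$. The entries of $q^\circ$, and of each $p_{ka}$ of the first type, are at least $\sigma$.

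**Proposition 5.1.** *For these sets, a $\xi$-update takes $\tilde O(\mathrm{poly}(K)\,n|\mathcal A|N)$ operations.*

For fixed $K$ this is the input size up to logarithmic factors. The power of $\ln(1/\xi)$ is higher than for the interior-point method of [1], which may also be used in Theorem 3.3.

**One relative entropy bound.** An active KL constraint regularizes the adversary, so the argument of Theorem 3.1 applies to both players.

**Proposition 5.2.** *Let $\mathcal Q_{sa}=\{q:\mathrm{KL}(q\|p_{sa})\le b_{sa}\}$. Suppose we know $\tau>0$ such that, whenever $b_{sa}>0$, the constraint in $\min_{q\in\mathcal Q_{sa}}\gamma\,q\cdot V^*$ has a Lagrange multiplier of at least $\tau$. Then an $\epsilon$-optimal policy can be found in*
$$O\Big((1+\kappa)\big(1+(1+\kappa)\eta/\tau\big)\,\ell^2\Big),\qquad \ell=\ln2H+\ln\ln\Big(4+\frac{\eta+\tau}{\epsilon}\Big),$$
*rounds. A round solves one $n\times n$ linear system and one KL-regularized linear minimization per row.*

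This count does not involve $n$ or $|\mathcal A|$, and it is polylogarithmic in $H$.

## 6 Conclusion

Entropy regularization gives robust policy iteration a sharp global error bound that does not degenerate as $\gamma\to1$. As a result, the normalized span $\kappa$ can take the place of the horizon in the complexity of planning. We have not obtained a polynomial-time algorithm whose number of updates is both nearly linear in $n$ and logarithmic in $\kappa$. That question and a numerical study are left for future work.

# Supplementary Material

## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

Dividing rewards and values by $\eta$, we may assume $\eta=1$. Put $\Delta=V^*-V$, so that $0\le\Delta\le E$, and put $x=\gamma E$. Define
$$f(t)=\begin{cases}e^{-x}(e^t-1),&t\le x,\\ 1-e^{-x}+t-x,&t\ge x.\end{cases}$$
This function is convex, increasing and 1-Lipschitz, and $f(0)=0$. Jensen's inequality, with weight $1-\gamma$ on the point $0$, gives
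$$f(\gamma\,q\cdot\Delta)\le\gamma\,q\cdot f(\Delta)\quad\text{for every distribution }q. \tag{4}$$
On $(-\infty,x]$ the function $f$ is affine in $e^t$. Hence, for every distribution $\pi$,
$$f\Big(\ln\sum_a\pi_ae^{y_a}\Big)=\sum_a\pi_af(y_a)\quad\text{whenever all }y_a\le x. \tag{5}$$
We show that $W=V+f(\Delta)$ satisfies $\mathcal L_V[W]\ge W$. Fix a state $s$ and a kernel $q\in\mathcal Q$.

**$(s,a)$-rectangularity.** Let $\pi=\mathrm{soft}(h(V))$, and put
$$\rho=\mathcal T[V](s)-V(s)\ge0,\qquad y_a=h_a(V^*)-h_a(V)\in[0,x],\qquad c_a=z_a(V,q)-h_a(V)\ge0.$$
Since $\mathcal T[V](s)=\ln\sum_ae^{h_a(V)}$, we have
$$\ln\sum_a\pi_ae^{y_a}=V^*(s)-\mathcal T[V](s)=\Delta(s)-\rho.$$
The inequality $h_a(V^*)\le z_a(V^*,q)$ gives $y_a\le c_a+\gamma q_{sa}\cdot\Delta$. Monotonicity, the Lipschitz property and (4) then give
$$f(y_a)\le c_a+\gamma q_{sa}\cdot f(\Delta).$$
Using (5),
$$
\begin{aligned}
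\psi_s(\pi,q,W)&=\mathcal T[V](s)+\sum_a\pi_a\big(c_a+\gamma q_{sa}\cdot f(\Delta)\big)\\
&\ge V(s)+\rho+f(\Delta(s)-\rho)\ \ge\ W(s).
\end{aligned}
$$
The last inequality holds because $\rho\ge0$ and $f$ is 1-Lipschitz.

**$(s)$-rectangularity.** Now put
$$\pi=\mathrm{soft}(z(V,q)),\qquad \rho=\mathcal T_q[V](s)-V(s),\qquad y_a=\gamma q_{sa}\cdot\Delta\in[0,x].$$
By (1), $\rho\ge0$ and
$$\ln\sum_a\pi_ae^{y_a}=\mathcal T_q[V^*](s)-\mathcal T_q[V](s)\ge\Delta(s)-\rho.$$
By (4) and (5),
$$
\begin{aligned}
\psi_s(\pi,q,W)&=\mathcal T_q[V](s)+\sum_a\pi_a\gamma q_{sa}\cdot f(\Delta)\\
&\ge V(s)+\rho+f(\Delta(s)-\rho)\ \ge\ W(s).
\end{aligned}
$$

**Error bound.** In both cases, minimizing over $q$ and applying (2) gives $V^+\ge W\ge V$. By (1), $\mathcal L_V\le\mathcal T$, so $V^+$ is a subsolution. Therefore
$$0\le V^*-V^+\le\Delta-f(\Delta)\le x-f(x)=\varphi(x),$$
because $t-f(t)$ is nondecreasing and is constant for $t\ge x$. Finally, $\varphi(x)\le\min\{x,x^2/2\}$ for $x\ge0$.

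**Tightness.** Take two states and two actions. State $0$ is absorbing, and both of its rewards are $-\ln2$. At state $1$, one action moves to $0$ with reward $\ln p$, and the other stays with reward $\ln(1-p)$. Then $V^*=0$, and $V=(0,-E)$ is a subsolution.

The residual at state $1$ and the greedy probability of staying are
$$\rho=E+\ln\big(p+(1-p)e^{-\gamma E}\big),\qquad \mu=\frac{(1-p)e^{-\gamma E}}{p+(1-p)e^{-\gamma E}}.$$
Thus $V^+(1)-V(1)=\rho/(1-\gamma\mu)$. As $\gamma\to1$ this tends to
$$\frac{pe^E+1-p}{pe^E}\,\ln\big(1+p(e^E-1)\big),$$
which tends to $1-e^{-E}$ as $p\to0$. The new error therefore tends to $\varphi(E)$. ∎

### A.2 Proof of Theorem 3.2

Again take $\eta=1$. Let $\mathcal T_\beta$ be the Bellman operator at discount $\beta$, and let $V^*_\beta$ be its fixed point. The step count uses only the following properties.

- **(P1)** $\mathcal T_\beta$ is monotone, and $\mathcal T_\beta[V+c]=\mathcal T_\beta[V]+\beta c$.
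- **(P2)** For $\beta\le\beta'$, we have $(\beta'-\beta)\min V\le\mathcal T_{\beta'}[V]-\mathcal T_\beta[V]\le(\beta'-\beta)\max V$.
- **(P3)** A step at discount $\beta$ maps a subsolution with error $E$ to a subsolution with error $E'\le\varphi(\beta E)+\epsilon/20$.

Property (P2) holds because every $z_a$ changes by $(\beta'-\beta)q_{sa}\cdot V$. Property (P3) follows from Theorem 3.1.

**Spans.** Let $\beta\le\gamma$. By (P2), the entries of $\mathcal T_\beta[V^*]-V^*$ lie in an interval of length $(\gamma-\beta)\kappa$. By (2), the entries of $V^*_\beta-V^*$ lie in an interval of length $(\gamma-\beta)\kappa/(1-\beta)\le\kappa$. Hence $\mathrm{sp}(V^*_\beta)\le2\kappa$.

**Start of a stage.** Put $\beta=\gamma_{j-1}$, $\beta'=\gamma_j$ and $\theta=(\beta'-\beta)/(1-\beta')\in[0,1]$. Assume that $V$ is a subsolution of $\mathcal T_\beta$ with error at most $1$. This is true for $j=1$, where $V=V^*_0$. By (P1) and (P2),
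$$\mathcal T_{\beta'}[V+\theta\min V]\ge V+(\beta'-\beta+\beta'\theta)\min V=V+\theta\min V.$$
The same calculation from above gives $V^*_{\beta'}\le V^*_\beta+\theta\max V^*_\beta$. The stage therefore starts from a subsolution with error
$$E_0\le1+\theta(\max V^*_\beta-\min V)\le2\kappa+2.$$

**Stopping rule.** Write $\alpha=\alpha_j\in[\epsilon,1]$, and let $d$ be the norm of the change made by a step. Then
$$1-e^{-E}-\alpha/20\ \le\ E-E'\ \le\ d\ \le\ \max\{E,E'\}. \tag{6}$$
If $d\le\alpha/4$, then $1-e^{-E}\le0.3\alpha$. Hence $E\le\alpha/2$ and $E'\le E+d\le\alpha$. This proves the assumption needed at the next stage, and also the final accuracy. Under $(s,a)$-rectangularity, (3) shows that the last policy is $\epsilon$-optimal.

Conversely, if $E\le\alpha/4$, then $E'\le\alpha^2/32+\alpha/20\le\alpha/4$, and the stage stops by (6).

**Number of steps.** While $E>1/4$, inequality (6) shows that a step lowers the error by more than $1/6$. There are thus at most $6E_0\le12\kappa+12$ such steps in a stage. For $j<J$, one more step ends the stage.

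In the last stage we also have $E'\le\max\{E^2,\epsilon/10\}$. So $k$ steps after reaching $E\le1/4$, the error is at most $\max\{4^{-2^k},\epsilon/10\}$. This is at most $\epsilon/4$ for $k=\lceil\log_2\log_4(4/\epsilon)\rceil$, and one more step ends the algorithm. Summing over the stages gives the first bound.

For the second bound, put $\bar\gamma_j=\max\{\gamma_j,1/2\}$. For $E>1/4$, convexity of $\varphi$ gives
$$E'\le\bar\gamma_j\varphi(E)+1/20\le\bar\gamma_jE.$$
Stage $j$ therefore has $O(\ln(2+\kappa)/(1-\gamma_j))$ steps with $E>1/4$. It remains to note that $\sum_j1/(1-\gamma_j)\le3H$. ∎

### A.3 Proof of Theorem 3.3

We use the following published result.

**Cutting-plane theorem [24, 25].** *Let $C\subset[0,1]^d$ be a convex set containing a Euclidean ball of radius $\varrho$. Suppose that each query $u\notin C$ is answered by a vector $c\ne0$ with $c\cdot u'\ge c\cdot u$ for all $u'\in C$. There is an algorithm that queries a point of $C$ within $O(d\ln(d/\varrho))$ queries. It uses $O(d^3)$ operations per query deterministically [24]. A randomized version succeeds with high probability and uses $O(d^3\ln(d/\varrho))$ operations in total [25].*

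Write $\langle V\rangle$ for the average of the entries of $V$.

**Algorithm.** Run the cutting-plane method with $d=n$ and $\varrho=e^{-\kappa_0-2}\xi/\eta$. Answer a query outside $(0,1)^n$ by a coordinate cut. For $u\in(0,1)^n$, perform a $\xi$-update at $U=V^0+\eta\ln u$, obtaining $\bar q$. Let $s$ attain
$$m=\min_{s'}\big(\mathcal T_{\bar q}[U]-U\big)(s'),$$
and record the candidate $V_u=U+Hm$. With $\pi=\mathrm{soft}(z(U,\bar q))$ at state $s$, put
$$p=\gamma\sum_a\pi_a\bar q_{sa}+\frac{1-\gamma}{n}\mathbf 1.$$
Return the cut
$$\sum_jp_j\,\frac{u'_j}{u_j}\ \ge\ \frac{u'_s}{u_s}. \tag{7}$$
Since $p$ is a positive distribution and $n\ge2$, this cut has a nonzero normal and passes through $u$. At the end, output the candidate with the largest average.

**Candidates.** By construction, $V_u$ is the largest constant shift of $U$ satisfying $V_u\le\mathcal T_{\bar q}[V_u]$, and equality holds at $s$. Thus $\mathcal T[V_u]\ge V_u-\xi$, and (2) gives $V_u\le V^*+H\xi$.

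Call $u$ *good* if $\langle V_u\rangle\ge\langle V^*\rangle-3H\xi$. If some query is good, then the output $V$ makes $V^*+H\xi-V$ nonnegative with average at most $4H\xi$. Hence $\|V-V^*\|\le4nH\xi=\epsilon$. It remains to show that a good query occurs.

**Target set.** Put $v=V^*-V^0-\max(V^*-V^0)-\eta$, and let
$$C=\{u'>0:\ \|\eta\ln u'-v\|<\xi\}.$$
We have $-(\kappa_0+1)\eta\le v\le-\eta$. So $C$ is a box in $(0,1)^n$ whose sides have length at least $2e^{-\kappa_0-1}\xi/\eta$, and it contains a ball of radius $\varrho$.

For $u'\in C$, some constant shift $W$ of $V^0+\eta\ln u'$ satisfies
$$V^*-(2H+1)\xi\le W\le V^*-(2H-1)\xi.$$
Since $\gamma(2H+1)\le2H-1$, we get $\mathcal T[W]\ge W$. Also $\langle W\rangle\ge\langle V^*\rangle-3H\xi$. In particular, every query $u\in C$ is good: taking $u'=u$ gives $W\le\mathcal T_{\bar q}[W]$, and so $V_u\ge W$.

**Validity of the cuts.** Suppose that $u$ is not good. Take $u'\in C$ with its shift $W$, and set $w=\exp((W-V_u)/\eta)$. Then $\langle W\rangle>\langle V_u\rangle$, so $\langle w\rangle\ge1$ by Jensen's inequality.

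Using $W(s)\le\mathcal T_{\bar q}[W](s)$, then $V_u(s)=\mathcal T_{\bar q}[V_u](s)$, and Jensen's inequality again,
$$w_s\le\sum_a\pi_a\exp\big(\gamma\,\bar q_{sa}\cdot\ln w\big)\le\gamma\sum_a\pi_a\,\bar q_{sa}\cdot w+(1-\gamma)\le p\cdot w.$$
The vector $w$ is a positive multiple of $(u'_j/u_j)_j$, so $u'$ satisfies (7).

All cuts are therefore valid for $C$ until the first good query. By the cutting-plane theorem, that query occurs within
$$O(n\ln(n/\varrho))=O\big(n(\kappa_0+\ln(nH\eta/\epsilon))\big)$$
queries.

**Policy.** Compute $V$ to accuracy $\epsilon'=\epsilon/(4H)$, and put $t=\min\{1,\eta\epsilon'/\mathrm{sp}(V)^2\}$. Perform a $(t\epsilon')$-update at $V$, obtaining $\bar q$, and let $\pi_s=\mathrm{soft}(z(V,\bar q))$.

Fix $s$ and $q\in\mathcal Q$, and put $d_a=\gamma(q_{sa}-\bar q_{sa})\cdot V$. Then $|d_a|\le\mathrm{sp}(V)$. The second derivative of $\eta\ln\sum_ae^{z_a/\eta}$ in direction $d$ is at most $\|d\|^2/\eta$. Since $\bar q+t(q-\bar q)\in\mathcal Q$, near-optimality of $\bar q$ gives
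$$-t\epsilon'\le t\,\pi_s\cdot d+\frac{t^2\,\mathrm{sp}(V)^2}{2\eta},$$
and so $\pi_s\cdot d\ge-3\epsilon'/2$.

Now $\psi_s(\pi_s,q,V)=\mathcal T_{\bar q}[V](s)+\pi_s\cdot d$. Hence $\mathcal T^\pi[V]\ge\mathcal T[V]-3\epsilon'/2$, and therefore $\mathcal T^\pi[V^*]\ge V^*-7\epsilon'/2$. By (2), $\pi$ is $\epsilon$-optimal.

**Unknown $\kappa_0$.** Run the algorithm at accuracy $\epsilon'$, starting from the guess $\kappa_0=\ln(nH\eta/\epsilon)$ and doubling it after each failure. Accept $V$ if an $\epsilon'$-update gives $\|\mathcal T_{\bar q}[V]-V\|\le3\epsilon'$. A run with a valid guess passes this test. Any accepted $V$ has error at most $4H\epsilon'=\epsilon$ by (2). ∎

## B Discussions and the Adversary's Problems

### B.1 The size of $\kappa$

Suppose the rewards lie in $[0,R]$, so that $0\le V^*\le H(R+\eta\ln|\mathcal A|)$. Suppose also that, for every target $s'$, some stationary policy $\pi$ reaches $s'$ in expected time at most $D$, from every state and under every kernel in $\mathcal Q$.

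Let $P$ be the chain induced by $\pi$ and a kernel attaining $\mathcal T^\pi[V^*]$. Rewards and entropy are nonnegative, so $V^*\ge\mathcal T^\pi[V^*]\ge\gamma PV^*$. Stopping at the hitting time $T$ of $s'$ gives
$$V^*(s)\ge\mathbb E[\gamma^T]\,V^*(s')\ge(1-D/H)\,V^*(s').$$
Hence $\kappa\le D(R/\eta+\ln|\mathcal A|)$ for every $\gamma$. This adapts the diameter bound of [20].

A small $\kappa$ does not make value iteration fast. Two absorbing states with rewards $0$ and $\eta/H$ have $\kappa=1$, yet $\mathrm{sp}(V^*-\mathcal T^k[0])=\gamma^k\eta$.

### B.2 Proof of Proposition 5.1

Call a quantity *moderate* if it is polynomially bounded in the parameters whose logarithms $\tilde O$ hides. All accuracies below have moderate inverses. We use two standard reductions.

**(R1) Scalar search.** Consider a convex function with a moderate Lipschitz constant on an interval of moderate length. Evaluate it to within $\delta$ at the two trisection points, and discard the outer third next to the larger estimate. By convexity, this raises the minimum over the interval by at most $2\delta$. Thus $\tilde O(1)$ evaluations give an $\tilde O(\delta)$-minimizer.

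**(R2) Removing $d$ constraints.** Let $f_0,\dots,f_d:X\to[-B,B]$ be convex functions on a convex set, with $f_k(x^\circ)\le-\sigma$ for $k\ge1$. Assume that $B$ and $1/\sigma$ are moderate and that $\delta\le B$. Let $\mathrm{OPT}$ be the minimum of $f_0$ subject to $f_k\le0$ for $k\ge1$. Put
$$\Lambda=2B/\sigma,\qquad L(x,\lambda)=f_0(x)+\sum_k\lambda_kf_k(x).$$
We claim that a feasible $3\delta$-optimal point can be found using $\tilde O(d)$ $\delta$-minimizations of $L(\cdot,\lambda)$ and $\tilde O(\mathrm{poly}(d))$ further scalar and vector operations.

Run the deterministic cutting-plane method on $[0,\Lambda]^d$. At a query $\lambda^i$ with $\delta$-minimizer $x^i$, keep the halfspace $L(x^i,\lambda)\ge L(x^i,\lambda^i)$. Weak duality gives $L(x^i,\lambda^i)\le\mathrm{OPT}+\delta$. If the normal of the cut vanishes, then $x^i$ is already a solution.

Otherwise let $G(\lambda)=\min_iL(x^i,\lambda)$ after the run. The convex set $\{G>\mathrm{OPT}+\delta\}$ survives every cut and contains no query, so it contains no ball of the radius used by the method. The function $G$ is $dB$-Lipschitz in the maximum norm. Hence $\tilde O(d)$ queries force $\max G\le\mathrm{OPT}+2\delta$ on the box.

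By linear programming duality, solving a program of size $\tilde O(d)$ to accuracy $\delta$ gives a convex combination $\hat x$ of the points $x^i$ with
$$f_0(\hat x)+\Lambda\sum_k\max\{f_k(\hat x),0\}\le\mathrm{OPT}+3\delta.$$
Let $\nu=\max\{0,f_1(\hat x),\dots,f_d(\hat x)\}$. Mixing in $x^\circ$ with weight $\nu/(\nu+\sigma)$ restores feasibility and raises $f_0$ by at most $\Lambda\nu$. This proves the claim.

**Truncation.** For a block, we must minimize $F(q)=\eta\ln\sum_ae^{z_a(V,q)/\eta}$, where the sum runs over the rows of the block. For a single row this is just $z_a$. Solving every block to accuracy $\xi$ gives a $\xi$-update.

Restrict to $q\ge\theta q^\circ$, where $\theta=\min\{1/4,\ \xi/(4+4\|V\|)\}$. Mixing an optimal point with $q^\circ$ shows that this raises the minimum by at most $\xi/2$. On the restricted domain, each $g_k$ is a sum of univariate convex functions with moderate values and Lipschitz constants. A constraint whose $b_k$ exceeds the resulting bound on $g_k$ can be dropped.

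**Separating the rows.** By (R2), it suffices to solve $\tilde O(K)$ problems of the form
$$\min_q\ F(q)+\sum_aG_a(q_a)$$
over the truncated simplices, where each $G_a$ is convex and separable. Let $\chi(y)=e^y$ for $y\le0$ and $\chi(y)=1+y$ for $y\ge0$. Then
$$F(q)=\min_t\Big\{t-\eta+\eta\sum_a\chi\big((z_a-t)/\eta\big)\Big\}.$$
Indeed, the expression is convex in $t$, and at $t=F(q)$ it has derivative zero and value $F(q)$.

The expression is jointly convex in $(t,q)$ and $|\mathcal A|$-Lipschitz in $t$. By (R1), we need only $\tilde O(1)$ fixed values of $t$. For fixed $t$, the problem splits over the rows.

**Separating the entries.** Let $M$ be a moderate Lipschitz constant of the row objective in its first coordinate. The row problem has the same value as
$$\min\ \eta\chi\big((y-t)/\eta\big)+G_a(q)+M\Big(1-\sum_jq_j\Big)\quad\text{s.t.}\quad\sum_jq_j\le1,\quad r(a|s)+\gamma q\cdot V\le y,$$
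over the box $\theta q_j^\circ\le q_j\le1$, $|y|\le|r(a|s)|+\|V\|+1$. To recover a row from a feasible pair $(q,y)$, add the missing mass to $q_1$. By the choice of $M$, the resulting row objective is at most the displayed one.

The point $q^\circ/2$, together with the largest $y$, has margin at least $1/2$. So (R2) with $d=2$ leaves $\tilde O(1)$ problems. Each splits into at most $N+1$ scalar problems, which (R1) solves. A row therefore costs $\tilde O(KN)$ for each pair $(\lambda,t)$. Summing over these pairs and over all rows proves the proposition. ∎

### B.3 Proof of Proposition 5.2

**A modified model.** Add the term $\tau(\mathrm{KL}(q_{sa}\|p_{sa})-b_{sa})\le0$ to $z_a(V,q)$, and mark the resulting objects with a tilde. The term vanishes when $b_{sa}=0$. Otherwise, let $\lambda\ge\tau$ be the multiplier. For $q\in\mathcal Q_{sa}$,
$$\gamma q\cdot V^*+\tau(\mathrm{KL}(q\|p_{sa})-b_{sa})\ \ge\ \gamma q\cdot V^*+\lambda(\mathrm{KL}(q\|p_{sa})-b_{sa})\ \ge\ \min_{q'\in\mathcal Q_{sa}}\gamma q'\cdot V^*.$$
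Thus $\tilde h_a(V^*)=h_a(V^*)$, and the modified model also has optimal value $V^*$. Since $\tilde V^\pi\le V^\pi$, an $\epsilon$-optimal policy for the modified model is $\epsilon$-optimal for the original one.

The added term depends on neither $V$ nor the discount, so Sections A.1 and A.2 apply without change. Algorithm 1 makes $O((1+\kappa)\ell)$ evaluations. By the span and error bounds of Section A.2, each value $\tilde V^\pi$ to be computed has span at most $(4\kappa+2)\eta$.

**One step for the adversary.** Fix $\pi$ and put $\mathcal F_\beta[U]=-\tilde{\mathcal T}^\pi_\beta[-U]$. Up to a constant depending on $s$,
$$\mathcal F_\beta[U](s)=\sum_a\pi(a|s)\max_{q\in\mathcal Q_{sa}}\big\{\beta q\cdot U-\tau\,\mathrm{KL}(q\|p_{sa})\big\}.$$
This family satisfies (P1) and (P2). Given a subsolution $U$, freeze the maximizers $q^U_{sa}$. This gives a monotone affine operator $\mathcal L\le\mathcal F_\beta$ with $\mathcal L[U]=\mathcal F_\beta[U]$. A step returns the fixed point of $\mathcal L$, which is a subsolution of $\mathcal F_\beta$ and takes one round.

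We verify (P3) with $\tau$ in place of $\eta$. Scale so that $\tau=1$, let $\Delta=\mathrm{fix}(\mathcal F_\beta)-U$, and define $f$ as in Section A.1 with $x=\beta\|\Delta\|$.

The row $q^U_{sa}$ is the KL projection of the distribution $p'\propto p_{sa}e^{\beta U}$ onto the convex set $\mathcal Q_{sa}$. Csiszár's inequality [26] therefore gives
$$\mathrm{KL}(q\|p')\ge\mathrm{KL}(q\|q^U_{sa})+\mathrm{KL}(q^U_{sa}\|p')\qquad(q\in\mathcal Q_{sa}).$$
Let $y_a$ be the increase of the $a$-th maximum when $U$ is replaced by $U+\Delta$. It follows that
$$y_a\le\max_q\big\{\beta q\cdot\Delta-\mathrm{KL}(q\|q^U_{sa})\big\}=\ln\big(q^U_{sa}\cdot e^{\beta\Delta}\big),$$
where the maximum is over the whole simplex. By (5) and convexity, $f(y_a)\le\beta\,q^U_{sa}\cdot f(\Delta)$.

Put $\rho=\mathcal F_\beta[U](s)-U(s)\ge0$, so that $\sum_a\pi(a|s)y_a=\Delta(s)-\rho$. Then
$$
\begin{aligned}
\mathcal L[U+f(\Delta)](s)&\ge U(s)+\rho+\sum_a\pi(a|s)f(y_a)\\
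&\ge U(s)+\rho+f(\Delta(s)-\rho)\ \ge\ U(s)+f(\Delta(s)).
\end{aligned}
$$
As in Section A.1, the new error is at most $\varphi(\beta\|\Delta\|)$. This proves (P3).

**Counting rounds.** Apply Section A.2 to the family $\mathcal F$, with accuracy $\epsilon'=\min\{\tau,\epsilon/(20H)\}$, and negate the output. In $O((1+(1+\kappa)\eta/\tau)\ell)$ rounds we obtain $W$ with
$$\tilde V^\pi\le W\le\tilde V^\pi+\epsilon'.$$
Then $\tilde{\mathcal T}^\pi_\beta[W]\ge W-\epsilon'$. So $W-H\epsilon'$ is a subsolution, and it is at least $\tilde V^\pi-\epsilon/20$. This is a valid step of Algorithm 1. Multiplying the two counts proves the proposition. ∎
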